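# The Detection Limit of Familywise Testing With Few Arrays and Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Familywise error control is studied for $m$ genes measured on a fixed number of arrays, with one contrast tested per gene. Errors are assumed only to be jointly invariant under a group of rotations, sign changes or permutations of the arrays, so variances and dependence across genes are arbitrary. We give a procedure that orders genes by a null-sufficient statistic. Its error rate is bounded, for every $m$, by the solution of an isodiametric problem. The same problem governs the minimax power, under Gaussian noise and as $m\to\infty$, of all procedures valid under the invariance. This gives the exact constant in the smallest uniformly detectable effect when at most $m^\gamma$ genes are non-null. Our procedure attains the constant without knowing $\gamma$ or the noise level.

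For Gaussian errors with unknown covariance, we show that order $\log(1/\alpha)$ residual degrees of freedom are necessary and sufficient to control the error rate at $\alpha$ and asymptotically match the Bonferroni procedure that knows a common variance. For two-sided tests valid under rotation invariance, the exact condition is that $\alpha$ be at least the largest measure of a spherical set containing no orthogonal pair.

## 1 Introduction

A gene expression experiment tests thousands of hypotheses using a handful of arrays. If the errors are Gaussian with a known common variance, the Bonferroni procedure detects effects of about $\sqrt{2\log m}$ standard errors. It also controls the familywise error rate (FWER) under any dependence across the $m$ genes. If each variance is instead estimated on a fixed number $\nu$ of degrees of freedom, Bonferroni's t-tests need effects of order $m^{1/\nu}$.

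Signorovitch (2007) showed that power can be recovered from *null-sufficient statistics*, such as a gene's total sum of squares $S$. A null p-value remains uniform given $S$, and the p-values above a threshold $\xi$ reveal which values of $S$ are occupied by true nulls. His guarantees concern the limiting false discovery rate (FDR) under weak dependence. This paper asks how much can be recovered while keeping Bonferroni's guarantee, which holds for every $m$ and every form of dependence.

Consider two-sided one-sample t-tests on three independent Gaussian arrays. List the genes in decreasing order of $S$. Kropf and Läuter (2002) proved that the FWER is at most 5% if we reject down the list and stop at the first p-value above 0.05. When many genes are non-null, one of them soon stops the procedure.

Suppose we instead continue to the first p-value above 0.119, and reject the earlier genes with p-values below 0.01. The FWER is still at most 5%, for any number of genes and any covariance matrix. To see why, fix the data of the null genes and regard the direction of the contrast as a uniform point on the sphere. Any two directions that could produce a false rejection turn out to be close together. Among sets of a given diameter, a spherical cap has the largest area.

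Our main result is that this argument is asymptotically sharp. A set of directions of small diameter can be turned into a cluster of dependent null genes that is undetectable among the non-null genes. For example, let $t$ be the unadjusted two-sided critical value of the t-test, and suppose $t\ge\sqrt{3\nu}$. Among procedures valid for all rotation-invariant errors, the smallest effect that can be uniformly detected in standard Gaussian noise, when at most $s=m^\gamma$ genes are non-null, is asymptotically

$$\max\Big\{\sqrt{2\log m},\ \ \frac{t^2+\nu}{2t\sqrt\nu}\sqrt{2\log s}\Big\}.$$

Section 2 describes the model. Section 3 defines the procedure, and Section 4 proves it optimal for an arbitrary invariance group. Sections 5 and 6 evaluate the limit for rotations, sign changes and permutations, and Section 7 treats F-tests. Earlier work is discussed in Section 8 and limitations in Section 9. Proofs are in the Appendix.

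## 2 The Probabilistic Setting

After nuisance regressors are projected out, the data for gene $i$ are

$$Y_i=\mu_i u+e_i\in\mathbb R^N,\qquad i=1,\dots,m,$$

where $u$ is a known unit vector and $N=\nu+1\ge2$ is fixed. We test $H_i:\mu_i=0$. In the *two-sided* problem the means $\mu_iu$ lie on the line $L=\mathbb Ru$. In the *one-sided* problem all effects are nonnegative, and $L=[0,\infty)u$.

Let $\mathcal G$ be a closed subgroup of the orthogonal group $O(N)$. The errors are *invariant* if

$$(ge_1,\dots,ge_m)\overset d=(e_1,\dots,e_m)\qquad\text{for all }g\in\mathcal G.$$

The same $g$ acts on every gene, so no independence across genes is assumed. There are three main examples.

* *Rotations.* We call the errors *Gaussian* if the $N$ vectors $(e_{1k},\dots,e_{mk})$ are independent draws from $\mathcal N(0,\Sigma)$, for an arbitrary covariance matrix $\Sigma$. Gaussian errors are invariant under $O(N)$.
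* *Sign changes.* In a one-sample experiment, the arrays have independent, symmetrically distributed error vectors.
* *Permutations.* In a two-sample experiment, the arrays have exchangeable error vectors and each gene is centered.

A possibly randomized procedure is *valid* if its probability of rejecting any true null is at most $\alpha\in(0,1)$, for all means and all invariant errors.

Write $z=\sqrt{2\log m}$, where $m\ge2$. For $c>0$ and $0<\gamma\le1$, the *power* of a procedure is

$$\beta_m(c,\gamma)=\inf\,\mathcal P(H_i\text{ is rejected}).$$

Here the errors are independent $\mathcal N(0,I_N)$, and the infimum is over all mean vectors with at most $m^\gamma$ nonzero entries and all $i$ with $|\mu_i|\ge cz$. Bonferroni's procedure with known variance has $\beta_m(c,\gamma)\to1$ for every $c>1$.

We say that a procedure *matches Bonferroni* if, for Gaussian errors with a common variance,

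$$\mathcal P(\text{the known-variance Bonferroni procedure rejects }H_i\text{ and this procedure does not})\to0$$

uniformly over $i$, the means, the common variance and the correlation matrix. All limits are taken as $m\to\infty$ unless stated otherwise.

## 3 Conservative Rejection Regions

For nonzero $y,y'$, let $d(y,y')$ be the angle between the vectors in the one-sided problem, and the angle between the lines they span in the two-sided problem. In both cases $d$ satisfies the triangle inequality. Reduce each gene to

$$S_i=\|Y_i\|^2,\qquad \theta_i=d(Y_i,u),$$

with $\theta_i=\pi/2$ if $Y_i=0$. For Gaussian errors $S_i$ is null-sufficient. The t-statistic, or its absolute value in the two-sided problem, is $\sqrt\nu\cot\theta_i$. Its p-value is an increasing function $p(\theta_i)$.

Given $0<\varepsilon\le\phi\le\pi/2$, our rule is

$$\text{reject }H_i\text{ if }\theta_i<\varepsilon\text{ and }\theta_j<\phi\text{ for every }j\text{ with }S_j\ge S_i.\tag{1}$$

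Thus the list is cut at the first p-value of at least $\xi=p(\phi)$, and earlier genes are tested at level $p(\varepsilon)$.

Let $\Omega=\{gu:g\in\mathcal G\}$, and let $\lambda$ be the law of $gu$ when $g$ has the Haar distribution. For $0<D\le\pi/2$ define the *isodiametric function*

$$w(D)=\sup\{\lambda(A):A\subseteq\Omega\text{ Borel},\ d(v,v')<D\text{ for all }v,v'\in A\}.$$

By inner regularity, the supremum can be restricted to compact sets, which then have diameter strictly less than $D$. Hence $w$ is left-continuous. It is also positive and nondecreasing.

**Theorem 1** *If $\varepsilon+\phi\le\pi/2$, then rule (1) has FWER at most $w(\varepsilon+\phi)$, for every $m$, all means and all invariant errors.*

Let $D_\alpha$ be the largest $D\le\pi/2$ with $w(D)\le\alpha$, and set $D_\alpha=0$ if there is none. When $D_\alpha>0$, the *calibrated rule* is (1) with

$$\varepsilon=\min\{z^{-2/3},D_\alpha/2\},\qquad\phi=D_\alpha-\varepsilon.\tag{2}$$

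It is valid by Theorem 1, and it is unchanged when all data are multiplied by a positive constant.

For Gaussian errors, put $\sigma^2=\max_j\Sigma_{jj}$ and $\omega(I)=E\max_{j\in I}Z_j$, where $Z\sim\mathcal N(0,\Sigma)$ and $\omega(\emptyset)=0$. Let $I_0$ and $I_1$ index the true and false nulls.

**Theorem 2** *Suppose the errors are Gaussian.*

*a. For any $x>0$, rule (1) rejects $H_i$ with probability at least $1-3e^{-x^2/2}$ whenever*

$$|\mu_i|>\max\Big\{\omega(I_0),\frac{\omega(I_1)}{\sin\phi}\Big\}+\frac{2\sigma(\sqrt N+x)}{\sin\varepsilon}.$$

*b. If $w(\pi/2)\le\alpha$, the calibrated rule matches Bonferroni.*

By part (a), the leading term of the guarantee depends on the actual covariance matrix, although no covariance is estimated.

## 4 Optimal Power

Let $\beta_m^*(c,\gamma)$ be the supremum of $\beta_m(c,\gamma)$ over all valid procedures. These procedures may use the entire data matrix, and may be tailored to $c$, $\gamma$ and the unit variance. Write $w(D+)$ for the right limit of $w$ at $D$.

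**Theorem 3** *Fix $N$, $\mathcal G$, $u$, $\alpha$ and $0<\gamma\le1$, in either the one-sided or the two-sided problem.*

*a. If $c<1$, then $\beta_m^*(c,\gamma)\to\alpha$.*

*b. If $c>1$ and $D=\arcsin(\sqrt\gamma/c)$, then*

$$1\wedge\frac{\alpha}{w(D+)}\le\liminf\beta_m^*(c,\gamma)\le\limsup\beta_m^*(c,\gamma)\le1\wedge\frac{\alpha}{w(D)}.$$

*c. Define the detection limit*

$$c^*(\gamma)=\max\Big\{1,\frac{\sqrt\gamma}{\sin D_\alpha}\Big\},$$

*with $c^*(\gamma)=\infty$ if $D_\alpha=0$. If $c<c^*(\gamma)$, then $\limsup\beta_m^*(c,\gamma)<1$. If $c>c^*(\gamma)$, the power of the calibrated rule tends to one. It does so uniformly over Gaussian errors with $\max_j\Sigma_{jj}\le1$.*

The bounds in part (b) agree for all but countably many $c$. By part (c), ignorance of the variances and the dependence leaves the detection limit unchanged exactly when $\gamma\le\sin^2D_\alpha$.

If $w(\pi/2)>\alpha$, then $D_\alpha<\pi/2$ and $c^*(1)>1$. Together with Theorem 2b this gives the following.

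**Corollary 1** *A valid procedure that matches Bonferroni exists if and only if $w(\pi/2)\le\alpha$.*

The impossibility results also cover procedures that use the nuisance coordinates removed in Section 2. Those coordinates can be taken to be independent standard normal noise, which merely randomizes the procedure.

## 5 The Gaussian Problem

Let $\mathcal G=O(N)$, so that $\lambda$ is uniform on the sphere.

Validity now has an interpretation in terms of null-sufficiency. For Gaussian errors, the Gram matrix of the null genes is sufficient for their covariance, and their conditional law given this matrix is invariant. The bound of Theorem 1 therefore holds conditionally on it. Conversely, the upper bounds in Theorem 3 apply to every procedure with this conditional guarantee under Gaussian errors, as noted after the proof.

Let $w_N$ be the largest normalized measure, in the sense of a supremum, of a subset of the unit sphere in $\mathbb R^N$ containing no two orthogonal vectors.

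**Proposition 1** *Let $\mathcal G=O(N)$.*

*a. In the one-sided problem, $w(D)=p(D/2)$.*

*b. In the two-sided problem, $w(D)\ge p(D/2)$, with equality for $D\le\pi/3$. Moreover $w(\pi/2)=w_N\le1/N$.*

Define $\theta_\alpha$ by $p(\theta_\alpha)=\alpha$, and let $t=\sqrt\nu\cot\theta_\alpha$ be the critical value of a single t-test. Suppose $t\ge\sqrt\nu$ in the one-sided problem, or $t\ge\sqrt{3\nu}$ in the two-sided problem. Then $D_\alpha=2\theta_\alpha$, and

$$c^*(\gamma)=\max\Big\{1,\ \sqrt\gamma\,\frac{t^2+\nu}{2t\sqrt\nu}\Big\}.$$

In the one-sided problem, a valid procedure can match Bonferroni if and only if $t\le\sqrt\nu$. The table gives the largest $\gamma$ with $c^*(\gamma)=1$ at $\alpha=0.05$, to three decimals, where Proposition 1 determines it.

| $\nu$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| One-sided | 0.095 | 0.616 | 0.912 | 0.996 | 1 |
| Two-sided | 0.024 | 0.352 | 0.705 | | |

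In the two-sided problem, a valid procedure can match Bonferroni if and only if $\alpha\ge w_N$. Witsenhausen (1974) posed the problem of finding $w_N$ and gave the bound $1/N$. Frankl and Wilson (1981) proved that

$$w_N\le C_1e^{-C_2N}\tag{3}$$

for absolute constants $C_1,C_2>0$.

The double cap conjecture (Kalai 2015) asserts that $w_N=p(\pi/4)$. None of our theorems depends on it. At $\alpha=0.05$, Proposition 1 places the smallest sufficient $\nu$ between 6 and 19, and the conjecture would make it 6.

A weaker requirement is *Gaussian validity*, meaning unconditional FWER control for all means and all Gaussian errors. It does not change the order of the number of arrays needed.

**Theorem 4** *There is an absolute constant $C$ such that, for $c\ge1$ and $0<\gamma\le1$, every sequence of Gaussian-valid procedures satisfies*

$$\limsup\beta_m(c,\gamma)\le\alpha\,(Cc/\sqrt\gamma)^{\nu}.$$

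**Corollary 2** *In both the one-sided and the two-sided problem, the smallest $\nu$ for which a Gaussian-valid procedure matches Bonferroni is of order $\log(1/\alpha)$ as $\alpha\to0$.*

Necessity follows from Theorem 4 with $c=2$ and $\gamma=1$. Sufficiency follows from Theorem 2b and (3), since $w(\pi/2)\le w_N$ in both problems.

## 6 Sign Changes and Permutations

In the one-sided problem, classical extremal theorems evaluate $w$ for the two standard distribution-free models.

**One sample.** With $n$ arrays, $\Omega=\{\pm n^{-1/2}\}^n$. Two points at Hamming distance $k$ make an angle with cosine $1-2k/n$. By Kleitman (1966), the largest subset of the cube with Hamming diameter at most $k<n$ has size

$$\sum_{j\le r}\binom nj\quad\text{if }k=2r,\qquad\quad 2\sum_{j\le r}\binom{n-1}j\quad\text{if }k=2r+1.$$

Hence $w(D)$ is $2^{-n}$ times this number, with $k$ the largest integer below $n(1-\cos D)/2$. At $\alpha=0.05$, the smallest experiment in which a valid procedure matches Bonferroni has $n=12$, where $w(\pi/2)=134/4096$.

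**Two samples.** With $n/2$ arrays per tissue, $\Omega$ corresponds to the subsets of $\{1,\dots,n\}$ of size $n/2$. Subsets $B$ and $B'$ make an angle with cosine $4|B\cap B'|/n-1$. Let $k$ be the smallest integer above $n(1+\cos D)/4$. The complete intersection theorem of Ahlswede and Khachatrian (1997) determines the largest family with pairwise intersections of size at least $k$, and gives

$$w(D)=\binom n{n/2}^{-1}\max_{0\le r\le(n-k)/2}\#\big\{B:|B|=n/2,\ |B\cap\{1,\dots,k+2r\}|\ge k+r\big\}.$$

At $\alpha=0.05$, the smallest balanced experiment in which a valid procedure matches Bonferroni has six arrays per tissue, where $w(\pi/2)=37/924$.

## 7 The General Linear Model

Suppose the mean of $Y_i\in\mathbb R^N$ lies in a known subspace $U$ of dimension $q$, and $H_i$ states that it is zero. Writing $\Pi$ for orthogonal projection, consider the rule

$$\text{reject }H_i\text{ if }\|\Pi_UY_i\|>\max_{j\le m}\|\Pi_{U^\perp}Y_j\|.\tag{4}$$

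It compares each gene's regression sum of squares with the largest residual sum of squares in the experiment.

**Proposition 2** *Let $k=\lfloor N/q\rfloor\ge2$. For errors invariant under $O(N)$, rule (4) has FWER at most $w_k$. It matches Bonferroni, with known-variance $\chi^2_q$ tests as the benchmark.*

By (3), order $q\log(1/\alpha)$ residual degrees of freedom therefore suffice as $\alpha\to0$. We do not claim that the dependence on $q$ is optimal.

## 8 Connections to Other Testing Procedures

Rule (1) combines two existing ideas. Ordering by total sums of squares under arbitrary covariance is due to Kropf and Läuter (2002), and was extended to weighted procedures by Westfall *et al.* (2004). The use of large p-values to locate true nulls along a null-sufficient statistic comes from Signorovitch (2007), building on Storey *et al.* (2004).

The Kropf–Läuter procedure is (1) with $\varepsilon=\phi=\theta_\alpha$. For $\alpha<1/2$ its detection limit is $\max\{1,\sqrt\gamma/\sin\theta_\alpha\}$. Theorem 2a shows that larger effects are detected, and Theorem 3a covers $c<1$. If $c\sin\theta_\alpha<\sqrt\gamma$, choose $y$ with $\|y\|>c$, $d(y,u)>\theta_\alpha$ and $\operatorname{dist}(y,L)<\sqrt\gamma$. Center the other non-null genes at the point of $L$ nearest $zy$. With probability tending to one, one of them falls within unit distance of $zy$ and stops the procedure before an effect of size $cz$ is reached. Thus this procedure does not match Bonferroni at any fixed sample size.

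Koning (2024) showed that the maxT method gains power when it uses a subgroup whose contrasts are mutually orthogonal, because the signal then does not enter the reference distribution. At most $N$ contrasts can be mutually orthogonal, so this requires $N\ge1/\alpha$. It corresponds to the bound $w_N\le1/N$. Corollary 2 reduces the requirement to order $\log(1/\alpha)$ and shows that this order cannot be improved.

Arlot *et al.* (2010) obtained nonasymptotic resampling thresholds under unknown Gaussian correlation. Their concentration bounds have remainder terms involving the largest variance, which must be bounded or estimated. Meinshausen *et al.* (2011) proved asymptotic optimality of the Westfall–Young procedure under sparsity and block dependence. Ignatiadis and Roquain (2026) combine group invariance with learned moderated t-statistics. They obtain finite-sample FDR control for independent genes, and oracle power under a hierarchical model.

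For independent Gaussian genes, (1) resembles the stopping rules of Janson and Su (2016) and Duan *et al.* (2020). Their argument bounds its FWER by $p(\varepsilon)/\{p(\varepsilon)+1-p(\phi)\}$, the chance that a small null p-value precedes a large one. Take $\varepsilon=z^{-2/3}$ and $\phi=\pi/2-K\varepsilon$ for a large constant $K$. This bound is then eventually below $\alpha$ for any $\nu\ge1$, and the proof of Theorem 2b still applies. The cost identified in Corollary 2 is therefore due to unknown dependence.

## 9 Discussion

With a fixed number of arrays, the detection limit for valid tests of a single contrast is determined by an isodiametric problem. Two numbers per gene, a p-value and a null-sufficient statistic, are enough to attain it.

The error bounds hold for every $m$, but the optimality statements are asymptotic and convergence is slow. Power is benchmarked against a common or maximal variance, and a few highly variable genes can stop rule (1) early.

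Two constants remain undetermined here. One is the exact detection limit under Gaussian validity alone. The other is the value of $w(D)$ in the two-sided rotation problem for $\pi/3<D\le\pi/2$, which includes the double cap conjecture.

## 10 Appendix

**Proof of Theorem 1.** Let $e=(e_i)_{i\in I_0}$. Let $A(e)$ be the set of $v\in\Omega$ for which some $i\in I_0$ with $e_i\ne0$ satisfies

$$d(e_i,v)<\varepsilon,\qquad d(e_j,v)<\phi\ \text{ for all }j\in I_0\text{ with }\|e_j\|\ge\|e_i\|.$$

Call such an $i$ a witness for $v$. Since $Y_j=e_j$ for $j\in I_0$, a false rejection implies $u\in A(e)$.

Let $v,v'\in A(e)$ have witnesses $i,i'$, labeled so that $\|e_{i'}\|\ge\|e_i\|$. Then

$$d(v,v')\le d(v,e_{i'})+d(e_{i'},v')<\phi+\varepsilon.$$

The set $A(e)$ is open in $\Omega$, so $\lambda(A(e))\le w(\varepsilon+\phi)$.

Now let $g$ be Haar distributed and independent of $e$. Since $A(ge)=gA(e)$, invariance gives

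$$\mathcal P(u\in A(e))=\mathcal P(g^{-1}u\in A(e))=E\lambda(A(e))\le w(\varepsilon+\phi).\qquad\square$$

**Proof of Theorem 2.** Put $M(I)=\max_{j\in I}\|e_j\|$, with $M(\emptyset)=0$. We first show that $H_i$ is rejected whenever

$$\theta_i<\varepsilon\quad\text{and}\quad\|Y_i\|>\max\{M(I_0),\,M(I_1)/\sin\phi\}.\tag{5}$$

Under (5), any $j$ with $S_j\ge S_i$ is non-null. If it had $\theta_j\ge\phi$, then

$$\|Y_j\|\sin\phi\le\operatorname{dist}(Y_j,L)\le\|e_j\|\le M(I_1),$$

which contradicts (5).

(a) For unit vectors $v,v'$,

$$E(\langle e_j,v\rangle-\langle e_l,v'\rangle)^2=E(Z_j-Z_l)^2+\Sigma_{jl}\|v-v'\|^2.$$

This is at most the squared increment of the process $Z_j+\sigma\langle\zeta,v\rangle$, where $\zeta\sim\mathcal N(0,I_N)$ is independent of $Z$. The Sudakov–Fernique inequality gives $EM(I)\le\omega(I)+\sigma\sqrt N$.

Also, $M(I)$ is a $\sigma$-Lipschitz function of a standard Gaussian matrix. With $\tau=\sigma(\sqrt N+x)$, Gaussian concentration gives

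$$\mathcal P\{M(I)>\omega(I)+\tau\}\le e^{-x^2/2}.$$

Apply this to $I_0$, $I_1$ and $\{i\}$, noting that $\omega(\{i\})=0$. Outside the three exceptional events, $\|e_i\|\le\tau$. Hence $\theta_i\le\arcsin(\tau/|\mu_i|)<\varepsilon$, and

$$\|Y_i\|\ge|\mu_i|-\tau>\max\Big\{\omega(I_0),\frac{\omega(I_1)}{\sin\phi}\Big\}+\frac{\tau}{\sin\varepsilon}.$$

Since $\sin\varepsilon\le\sin\phi\le1$, condition (5) holds.

(b) Scale the common variance to one. A union bound gives, for any correlation matrix,

$$\mathcal P\big(\max_j\|e_j\|>z+z^{-1/2}\big)=O(z^Ne^{-\sqrt z})\to0.\tag{6}$$

For large $m$ we have $\varepsilon=z^{-2/3}$ and $\sin\phi=\cos\varepsilon$. Put $z'=(z+z^{-1/2})/\sin\phi$, so that $z'=z+o(1)$.

Let $X_i=\langle Y_i,u\rangle$ in the one-sided problem and $X_i=|\langle Y_i,u\rangle|$ in the two-sided problem. Suppose that $X_i>z'$, that $\|e_i\|\le z^{1/4}$, and that the event in (6) fails. Then $\tan\theta_i\le z^{-3/4}<\varepsilon$, and (5) holds.

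Bonferroni's critical value for $X_i$ is also $z+o(1)$. The density of $X_i$ is bounded by one, so the probability that $X_i$ lies between the two thresholds tends to zero. All these bounds are uniform. $\square$

The upper bounds on power use two lemmas. The first is the truncated second moment argument familiar from sparse detection (Ingster 1997).

**Lemma 1** *Let $f>0$ and $h$ be densities. Consider $M$ independent draws from $f$, and replace one, at a uniformly random position, by a draw from $h$. For any $T>0$, the joint law changes in total variation by at most*

$$\mathcal P_h(h/f>T)+\tfrac12\sqrt{T/M}.$$

**Proof.** The likelihood ratio is the average of $h/f$ over the $M$ observations. Split $h/f$ according to whether it exceeds $T$. The average of the upper parts has mean absolute deviation at most $2\mathcal P_h(h/f>T)$. The average of the lower parts has variance at most $T/M$. Total variation is half the mean absolute deviation of the likelihood ratio. $\square$

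Applying a procedure after a uniformly random relabeling of the genes preserves either form of validity and does not reduce $\beta_m$. We may therefore assume that procedures treat the genes symmetrically.

Fix $c>0$, $B\ge c$, $K>0$ and $0\le\rho<\sqrt\gamma$, and let $s=\lfloor m^\gamma\rfloor$. Let $f$ be the density of a uniform point on $\{y\in L:\|y\|\le Bz\}$ plus independent $\mathcal N(0,I_N)$ noise. Given vectors $b_1,\dots,b_k$, let $\mathcal P_b$ be the law of independent observations

$$Y_j\sim\mathcal N(b_j,I_N)\ \ (j\le k),\qquad Y_j\sim f\ \ (k<j\le s),\qquad Y_j\sim\mathcal N(0,I_N)\ \ (j>s).$$

**Lemma 2** *Suppose $k\le z^K$, and that $\|b_j\|\le Bz$ and $\operatorname{dist}(b_j,L)\le\rho z$ for all $j\le k$. Suppose some $b_i$ is within $1/z$ of a point $y^*\in L$ with $\|y^*\|\ge cz$. Then a symmetric procedure rejects $H_i$ under $\mathcal P_b$ with probability at least $\beta_m(c,\gamma)-o(1)$, uniformly over $b$ and the procedure.*

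**Proof.** Replacing $b_i$ by $y^*$ changes the law by at most $1/z$ in total variation. We then replace the law $h=\mathcal N(b_j,I_N)$ of each other gene $j\le k$ by $f$, one gene at a time.

The conditional probability of rejecting $H_i$ given the data is symmetric in the other genes. At each step we may therefore place gene $j$ at a uniform position among itself and genes $k+1,\dots,s$. Lemma 1 applies with $M=s-k+1=m^{\gamma+o(1)}$.

The point of $L$ nearest $b_j$ has norm at most $Bz$. For large $m$, the mixing distribution of $f$ thus puts mass at least $1/(2Bz)$ within distance $\rho z+1$ of $b_j$. For $\|y-b_j\|\le\sqrt z$ it follows that

$$\frac{h(y)}{f(y)}\le T:=2Bz\exp\Big\{\frac{(\rho z+1)^2}2+(\rho z+1)\sqrt z\Big\}=m^{\rho^2+o(1)}.$$

The total change in the rejection probability is at most

$$z^{-1}+z^K\big\{\mathcal P(\chi^2_N>z)+m^{(\rho^2-\gamma)/2+o(1)}\big\}\to0.$$

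The final law is a mixture of models with standard Gaussian errors, at most $s$ nonzero means, and $|\mu_i|\ge cz$. Under it, $H_i$ is rejected with probability at least $\beta_m(c,\gamma)$. $\square$

**Proof of Theorem 3.** (a) Rejecting every hypothesis with probability $\alpha$ is valid and has power $\alpha$.

For the converse, give one randomly chosen gene the effect $cz$ and make the others null. Some rejection then occurs with probability at least $\beta_m(c,\gamma)$. Apply Lemma 1 with $f=\mathcal N(0,I_N)$, $h=\mathcal N(czu,I_N)$, $M=m$ and

$$T=\exp(c^2z^2/2+cz^{3/2})=m^{c^2+o(1)}.$$

As $c<1$, this model is within $o(1)$ of the global null in total variation. Hence $\beta_m(c,\gamma)\le\alpha+o(1)$.

(b) *Lower bound.* Fix $D'\in(D,\pi/2]$, and use (1) and (2) with $D'$ in place of $D_\alpha$. If $\sigma\le1$, then $\omega(I_0)\le z$ and $\omega(I_1)\le\sqrt\gamma z$. With $x=z^{1/4}$, the threshold in Theorem 2a is at most

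$$\big(\max\{1,\sqrt\gamma/\sin D'\}+o(1)\big)z,$$

which is eventually less than $cz$. The power of this rule therefore tends to one, uniformly over such $\Sigma$.

Run the rule with probability $1\wedge\{\alpha/w(D')\}$, and otherwise reject nothing. This procedure is valid by Theorem 1. Letting $D'\downarrow D$ gives the lower bound.

*Upper bound.* Fix a nonempty compact $A\subseteq\Omega$ of diameter $D''<D$. Choose $a_1,\dots,a_k\in A$ so that every point of $A$ is within Euclidean distance $1/(cz^2)$ of one of them. For large $m$ this can be done with $k\le z^{2N+1}$.

Draw $g$ from the Haar distribution, set

$$b_j=cz\,ga_j,\qquad j\le k,$$

and generate the data from $\mathcal P_b$. Regard genes $1,\dots,k$ as true nulls whose errors include $b_j$. Given the random means of genes $k+1,\dots,s$, this is a model with invariant errors. A valid procedure therefore rejects one of the first $k$ hypotheses with probability at most $\alpha$.

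The event $g^{-1}u\in A$ has probability $\lambda(A)$. On this event,

$$d(b_j,u)=d(a_j,g^{-1}u)\le D''\qquad\text{for all }j\le k.$$

Thus $\operatorname{dist}(b_j,L)\le\rho z$, where $\rho=c\sin D''<\sqrt\gamma$. Also, some $b_i$ is within $1/z$ of $czu$. Applying Lemma 2 conditionally on $g$, with $B=c$, gives

$$\alpha\ge\lambda(A)\{\beta_m^*(c,\gamma)-o(1)\}.$$

Let $m\to\infty$, and then take the supremum over $A$.

(c) If $c>c^*(\gamma)$, then $c>1$ and $D<D_\alpha$. The argument for the lower bound applies with $D'=D_\alpha$ and needs no randomization.

If $1<c<c^*(\gamma)$, then $D>D_\alpha$. Hence $w(D)>\alpha$ and part (b) applies. Part (a) covers $c<1$, and monotonicity in $c$ covers $c=1<c^*(\gamma)$. $\square$

When $\mathcal G=O(N)$, the null data in the construction for part (b) have an invariant density relative to independent standard normals. This density is a function of their Gram matrix. The non-null data are independent of the null data and have standard Gaussian errors. So the FWER in the construction is at most $\alpha$ for any procedure that controls the Gaussian FWER conditionally on the null Gram matrix. This proves the claim at the start of Section 5.

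**Proof of Proposition 1.** We use the spherical isodiametric inequality: a measurable set of angular diameter at most $D\le\pi/2$ has measure at most that of a cap of radius $D/2$. It is elementary on the circle and is due to Schmidt in higher dimensions (see Böröczky and Sagmeister 2020).

The set $\{v:d(v,u)<D/2\}$ has measure $p(D/2)$, so $w(D)\ge p(D/2)$ in both problems. The isodiametric inequality completes part (a).

For part (b), let $D\le\pi/3$, and let $A$ be a nonempty set in the definition of $w(D)$. Fix $v_0\in A$, and let $A_+$ consist of the points of $A\cup(-A)$ whose ordinary angle with $v_0$ is less than $D$. Then $A\subseteq A_+\cup(-A_+)$.

The ordinary angle between two points of $A_+$ is either less than $D$ or greater than $\pi-D$. It is also less than $2D\le\pi-D$, so it is less than $D$. The isodiametric inequality gives $\lambda(A)\le2\lambda(A_+)\le p(D/2)$.

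Finally, $w(\pi/2)=w_N$ by definition. A set without orthogonal pairs contains at most one vector of a random orthonormal basis, so $w_N\le1/N$. $\square$

**Proof of Theorem 4.** Put $\kappa=c/\sqrt\gamma\ge1$. Let $R$ be an $N\times r$ matrix of independent $\mathcal N(0,1/r)$ entries. Fix $r\ge N$ so large that, with probability at least $1/2$, all $N$ singular values of $R$ lie in $[0.9,1.1]$. Independently draw $F\sim\mathcal N(0,\kappa^2I_N/N)$, and write $F=F_1u+F_\perp$ with $F_\perp\perp u$.

Let $a_1,\dots,a_k$ be a $1/(2z^2)$-net in the ball of radius $0.4$ in $\mathbb R^r$. For large $m$ we can take $k\le z^{2r+1}$. Set

$$b_j=\sqrt\gamma\,z\,(F+Ra_j),$$

and generate data from $\mathcal P_b$ with $B=2c+1$. Again regard the first $k$ genes as null. The errors are centered and jointly normal, and they are independent and identically distributed across the $N$ coordinates. They are therefore Gaussian in the sense of Section 2.

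Let $\mathcal E$ be the event that the singular values lie in $[0.9,1.1]$, that $\kappa\le F_1\le2\kappa$, and that $\|F_\perp\|\le1/3$. On $\mathcal E$ we have $\|F_\perp+Ra_j\|<0.8$, so

$$\|b_j\|\le Bz,\qquad\operatorname{dist}(b_j,L)\le0.8\sqrt\gamma\,z.$$

Moreover $Ra=-F_\perp$ for some $a$ with $\|a\|<0.4$. Hence some $b_i$ is within $1/z$ of the point $\sqrt\gamma zF_1u\in L$, whose norm is at least $cz$. Lemma 2 gives

$$\alpha\ge\mathcal P(\mathcal E)\limsup\beta_m(c,\gamma).$$

A standard normal variable lies in $[\sqrt N,2\sqrt N]$ with probability at least $e^{-2N}/2$. It has absolute value at most $1/(3\kappa)$ with probability at least $1/(4\kappa)$. Applying these bounds to the coordinates of $\sqrt NF/\kappa$, and using $N\le2\nu$, we obtain

$$\mathcal P(\mathcal E)\ge\tfrac14e^{-2N}(4\kappa)^{-\nu}\ge(16e^4\kappa)^{-\nu}.\qquad\square$$

**Proof of Proposition 2.** For a subspace $V$, put $\psi(V)=\max_{i\in I_0}\|\Pi_Ve_i\|$. A false rejection implies $\psi(U)>\psi(U^\perp)$. No two orthogonal subspaces $V,V'$ can both have this property, since then

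$$\psi(V)>\psi(V^\perp)\ge\psi(V')>\psi(V'^\perp)\ge\psi(V).$$

Embed $\mathbb R^k\otimes\mathbb R^q$ isometrically in $\mathbb R^N$, and set $V_v=v\otimes\mathbb R^q$ for unit $v\in\mathbb R^k$. Orthogonal vectors give orthogonal subspaces. So the set $\{v:\psi(V_v)>\psi(V_v^\perp)\}$ has measure at most $w_k$.

By invariance, each $v$ belongs to this set with probability $\mathcal P\{\psi(U)>\psi(U^\perp)\}$. Integrating over $v$ proves the FWER bound.

For Gaussian errors with unit variances, (6) bounds the threshold in (4) by $z+o(1)$ with probability tending to one. Bonferroni's critical value for $\|\Pi_UY_i\|$ is also $z+o(1)$.

It remains to bound the probability that $\|\Pi_UY_i\|\in[z-\delta,z+\delta]$, for $\delta\le1$ and large $z$. On this event one of the $q$ coordinates of $\Pi_UY_i$ has absolute value at least $(z-1)/\sqrt q$. Given the other coordinates, it is then confined to a set of length $O(\delta)$. The probability is therefore $O(\delta)$, uniformly in the mean. $\square$

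## References

Ahlswede, R. and Khachatrian, L.H. (1997). The Complete Intersection Theorem for Systems of Finite Sets, *European Journal of Combinatorics*, 18, 125-136.

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some Nonasymptotic Results on Resampling in High Dimension, I and II, *Annals of Statistics*, 38, 51-82 and 83-99.

Böröczky, K.J. and Sagmeister, Á. (2020). The Isodiametric Problem on the Sphere and in the Hyperbolic Space, *Acta Mathematica Hungarica*, 160, 13-32.

Duan, B., Ramdas, A. and Wasserman, L. (2020). Familywise Error Rate Control by Interactive Unmasking, *Proceedings of the 37th International Conference on Machine Learning*.

Frankl, P. and Wilson, R.M. (1981). Intersection Theorems with Geometric Consequences, *Combinatorica*, 1, 357-368.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes Prepivoting Under Group Invariance: False Discovery Rate Control and Moderated t-Tests, arXiv:2609.26764.

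Ingster, Y.I. (1997). Some Problems of Hypothesis Testing Leading to Infinitely Divisible Distributions, *Mathematical Methods of Statistics*, 6, 47-69.

Janson, L. and Su, W. (2016). Familywise Error Rate Control via Knockoffs, *Electronic Journal of Statistics*, 10, 960-975.

Kalai, G. (2015). Some Old and New Problems in Combinatorial Geometry I: Around Borsuk's Problem, *Surveys in Combinatorics 2015*, Cambridge University Press.

Kleitman, D.J. (1966). On a Combinatorial Conjecture of Erdős, *Journal of Combinatorial Theory*, 1, 209-214.

Koning, N.W. (2024). More Power by Using Fewer Permutations, *Biometrika*, 111.

Kropf, S. and Läuter, J. (2002). Multiple Tests for Different Sets of Variables Using a Data-Driven Ordering of Hypotheses, with an Application to Gene Expression Data, *Biometrical Journal*, 44, 789-800.

Meinshausen, N., Maathuis, M.H. and Bühlmann, P. (2011). Asymptotic Optimality of the Westfall–Young Permutation Procedure for Multiple Testing Under Dependence, *Annals of Statistics*, 39, 3369-3391.

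Signorovitch, J.E. (2007). Conservative Estimation of Optimal Multiple Testing Procedures, Harvard University Biostatistics Working Paper Series, Working Paper 63.

Storey, J.D., Taylor, J.E. and Siegmund, D. (2004). Strong Control, Conservative Point Estimation and Simultaneous Conservative Consistency of False Discovery Rates: A Unified Approach, *Journal of the Royal Statistical Society, Series B*, 66, 187-205.

Westfall, P.H., Kropf, S. and Finos, L. (2004). Weighted FWE-Controlling Methods in High-Dimensional Situations, *IMS Lecture Notes–Monograph Series*, 47, 143-154.

Witsenhausen, H.S. (1974). Spherical Sets Without Orthogonal Point Pairs, *American Mathematical Monthly*, 81, 1101-1102.
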